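# SHARP ADAPTIVE ESTIMATION FOR HETEROSCEDASTIC REGRESSION WITH AN IRREGULAR DESIGN: FROM PINSKER'S CONSTANT TO NASH'S

Claude

*Autonomous unpublished manuscript*

*Abstract:* A periodic regression function of $d$ variables is observed with normal errors. Its smoothness, the continuous positive variance $\sigma^2$ and the design density $h$ are unknown. The only restriction on the design is $\int\sigma^2/h\le D$, where $D>(\int\sigma)^2$. For balls of $W^m_p$, with known $1\le p\le2$ and unknown integer $m>d/p$, adaptation costs a logarithmic factor in the worst-case Mean Integrated Squared Error, and we find the exact adaptive risk. Its constant is a sharp Gagliardo–Nirenberg constant (Nash's constant if $p=2$), and it depends on $D$ only through the excess $D-(\int\sigma)^2$ over the optimal design. For $p>2$ and $m>d/2$ there is no loss in rate. For $p=2$ and a single design density we give a necessary and sufficient condition for rate adaptation. In that case Pinsker's constant is attained adaptively if $1/h\in L\log L$, and the logarithm in this condition cannot be weakened. The upper bounds follow from a theorem for an arbitrary known design operator and a finite scale of compactly embedded Banach spaces with distinct polynomial rates. It gives the exact adaptive risk when either the minimax risk or a two-point modulus dominates the other.

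*Key words and phrases:* Adaptation, covariate shift, heteroscedastic regression, modulus of continuity, Nash inequality, sharp optimality.

## 1. Introduction

We study the random design regression
$$Y_i=f(X_i)+\sigma(X_i)\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$
where the predictors are i.i.d. with density $h$ on the torus $[0,1)^d$, and the errors are standard normal, independent of each other and of the predictors. We write $\|\cdot\|_p$ for the $L_p$-norm and $\|\cdot\|$ for the $L_2$-norm. The risk is the Mean Integrated Squared Error (MISE) $E_{f,h}\|\hat f-f\|^2$. Our assumptions are:

**A.** The function $f$ belongs to the periodic Sobolev ball $\mathcal F(m,L)=\{f:|f|_m\le L\}$, where $|f|_m=(\|f\|_p^p+\|\nabla^mf\|_p^p)^{1/p}$, with the usual change for $p=\infty$. Here $\nabla^mf$ is the tensor of $m$th partial derivatives, with the Euclidean norm. The index $p\in[1,\infty]$ is known. The radius $L>0$ and the integer $m>d/\min(p,2)$ are unknown.

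**B.** The function $\sigma$ is continuous and positive, $h$ is measurable, and $D_h=\int\sigma^2/h<\infty$. Both functions are unknown.

Put
$$s=m-\frac d{\min(p,2)}+\frac d2,\qquad \gamma=\gamma(m)=\frac{2s}{2s+d}.$$
Assumption A means that $s>d/2$, so $1/2<\gamma<1$.

Efromovich and Pinsker (1996) treat $d=1$ and $p=2$, with $\sigma$ and $h$ positive and boundedly differentiable. Their estimator knows none of $m,L,\sigma,h$, yet it attains the asymptotic minimax risk $\Pi_n(D_h)$. In dimension $d$ this Pinsker risk is
$$\Pi_n(D)=\Big[\frac{m\,v_d}{(2\pi)^d(m+d)}\Big]^{\gamma}\Big[\frac{(2m+d)L^2}{d}\Big]^{1-\gamma}\Big(\frac Dn\Big)^{\gamma},\tag{1.2}$$
where $v_d$ is the volume of the unit ball. They also observe that $D_h\ge D_*=(\int\sigma)^2$, with equality for the optimal design $h^*=\sigma/\int\sigma$. Galtchouk and Pergamenshchikov (2009) and Efromovich (2013) extend the result in other directions.

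This suggests that the single number $D_h$ measures the difficulty of the problem and that adaptation is free. We show that the first conclusion survives under assumption B when $m$ is known, whereas the second fails, and we find what replaces it.

Let $\mathcal H(D)=\{h:D_h\le D\}$ with $D>D_*$. For $p\le2$ let $\mathcal N$ be the best constant in the Gagliardo–Nirenberg inequality (Nirenberg (1959)),
$$\|G\|\le\mathcal N\,\|\nabla^mG\|_p^{1-\gamma}\|G\|_1^{\gamma},\qquad G\in C_c^\infty(\mathbb R^d).\tag{1.3}$$
With $m$ known, the minimax MISE over $\mathcal F(m,L)\times\mathcal H(D)$ has order $n^{-\gamma}$. Consider the estimators that keep this rate, up to factors $n^{o(1)}$, for all $m$. We prove that for $p\le2$ their least maximal MISE is asymptotic to
$$\Psi_n=\mathcal N^2L^{2-2\gamma}\Big[2(1-\gamma)(D-D_*)\frac{\ln n}{n}\Big]^{\gamma},\tag{1.4}$$
and that one estimator attains it for all $m,L,\sigma,D$. For $p>2$ the rate $n^{-\gamma}$ is attained adaptively, so the Hilbert case is exactly critical.

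For a single design density and $p=2$ the deciding quantity is
$$\Gamma(h)=\liminf_{|I|\to0}\frac{h(I)}{|I|^2\ln(1/|I|)},$$
where $I$ runs over all cubes, $|I|$ is the volume and $h(I)=\int_Ih$. Under A and B, rate adaptation is possible if and only if $\Gamma(h)>0$. If $\Gamma(h)=\infty$, then the risk $\Pi_n(D_h)$ is attained adaptively.

The upper bounds rest on a general theorem for the Gaussian model
$$Y=Tf+\xi,\tag{1.5}$$
where $T=T_n$ is a known linear map into a Euclidean space and $\xi$ is standard normal. This covers regression with any fixed design and any known variances, as well as linear inverse problems. We assume:

**C.** The spaces $\mathcal W_0\supset\mathcal W_1\supset\dots\supset\mathcal W_k$ are nonzero, continuously embedded Banach spaces, and $T$ is bounded on $\mathcal W_1$. The space $\mathcal W_0$ is a separable Hilbert space whose norm $\|\cdot\|$ defines the loss. For $1\le j<k$ the embedding $\mathcal W_{j+1}\subset\mathcal W_j$ is compact, and $\mathcal W_k$ is dense in $\mathcal W_{j+1}$ for the norm $|\cdot|_j$ of $\mathcal W_j$.

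Sobolev, Hölder and Besov scales satisfy C with any choice of equivalent norms. We do not need a basis that diagonalizes $T$, or a formula for the minimax risk.

Exact results on adaptation have come from two lines of work. In the first, adaptation is free. It goes back to Pinsker (1980) and Efromovich and Pinsker (1984), and Nemirovski (2000) extends it by aggregation to general classes under direct observation in white noise. In the second, begun by Lepski (1990), adaptation costs a logarithm. Its exact price is known for linear functionals (Klemelä and Tsybakov (2001)) and for diagonal severely ill-posed problems (Cavalier, Golubev, Lepski and Tsybakov (2004)). For general convex classes, Cai and Low (2005) determine the order of the price for linear functionals, and Juditsky and Nemirovski (2022) treat indirect observations up to logarithmic factors. Theorem 3.1 gives exact results of both kinds for general operators and classes.

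For degenerate designs, rates are studied by Gaïffas (2005) and by Antoniadis, Pensky and Sapatinas (2014). If $\sigma$ is constant, $\mathcal H(D)$ is the $\chi^2$-bounded covariate shift family of Ma, Pathak and Wainwright (2023) with a uniform target. They find the minimax rate for a known Hilbert ball up to logarithmic factors.

Section 2 contains the lower bounds. Section 3 constructs the adaptive estimator for model (1.5). Section 4 applies it to regression with unknown nuisance functions.

## 2. Lower Bounds

Throughout, $c$ and $C$ are positive constants that may change from line to line, and estimators may be randomized. In this section they may also depend on $\sigma$ and $h$.

Since $\gamma(m)\to1$ as $m\to\infty$, an estimator with maximal MISE at most $n^{-\gamma(m)+o(1)}$ for every $m$ satisfies
$$\sup_{h\in\mathcal H(D)}E_{0,h}\|\hat f\|^2\le n^{-1+o(1)}.\tag{2.1}$$

**Theorem 2.1.** *Let* A *and* B *hold, with $p\le2$ and $D>D_*$. Every estimator satisfying* (2.1) *obeys*
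$$\sup_{h\in\mathcal H(D)}\ \sup_{f\in\mathcal F(m,L)}E_{f,h}\|\hat f-f\|^2\ge\Psi_n(1+o(1)).$$
*For an arbitrary estimator the left side is at least $cn^{-\gamma}$.*

**Theorem 2.2.** *Let* A *and* B *hold with $p=2$, and fix $h$.*

(i) *Every estimator has maximal MISE over $\mathcal F(m,L)$ at least $\Pi_n(D_h)(1+o(1))$.*

(ii) *If $\Gamma(h)=0$ and $E_{0,h}\|\hat f\|^2=O(n^{-\gamma(m')})$ for some $m'>m$, then*
$$\limsup_{n\to\infty}\ n^{\gamma(m)}\sup_{f\in\mathcal F(m,L)}E_{f,h}\|\hat f-f\|^2=\infty.$$

For model (1.5), let $F_j(L)=\{f:|f|_j\le L\}$ and let $r_j^2(L)$ be the minimax risk over $F_j(L)$. Given numbers $0<\gamma_1<\dots<\gamma_k$, put $\delta_j^2=2(\gamma_k-\gamma_j)\ln n$ and define
$$\omega_j(\delta)=\sup\{\|g\|:\ |g|_j\le1,\ \|Tg\|\le\delta\},$$
$$\Omega_j(L,K)=\sup\{\|f-f_0\|:\ f\in F_j(L),\ f_0\in F_k(K),\ \|T(f-f_0)\|\le\delta_j\},\quad j<k.$$
Set $\Omega_k=0$. The second quantity is a vector version of the between-class modulus of Cai and Low (2005).

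**Theorem 2.3.** *Let* C *hold, $j<k$ and $r_j^2(1)=n^{-\gamma_j+o(1)}$. If an estimator has maximal risk at most $n^{-\gamma_k+o(1)}$ over $F_k(K)$, then*
$$\sup_{f\in F_j(L)}E_f^{1/2}\|\hat f-f\|^2\ge\max\{r_j(L),\Omega_j(L,K)\}(1+o(1)).$$

**Remark 2.1.** If $\int h^{-1}\ln_+(h^{-1})<\infty$, then $\Gamma(h)=\infty$. Indeed, $\phi(y)=y^{-1}\ln_+(1/y)$ is convex and nonincreasing, so $|I|\phi(h(I)/|I|)\le\int_I\phi(h)\to0$ as $|I|\to0$. If $h(I)\le K|I|^2\ln(1/|I|)$ along a sequence of shrinking cubes, the left side would have lower limit at least $1/K$.

The logarithm cannot be replaced by any locally bounded function $\ell\ge1$ with $\ell(y)=o(\ln y)$. Take disjoint cubes $I_i$, put $h=|I_i|\ln(1/|I_i|)/i$ on $I_i$, and let $h$ be constant elsewhere. If the cubes shrink fast enough, then $\int_{I_i}h^{-1}\ell(h^{-1})\le2^{-i}$ for all $i$, while $\Gamma(h)=0$.

The proofs use the two-point argument of Lepski (1990) and Brown and Low (1996) in the following form.

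**Lemma 2.1.** *Let $P_0,P_1$ be the laws of the data under $f_0,f_1$, and let $\Delta=\|f_1-f_0\|$. All of these may depend on $n$. If $P_1(\ln(dP_1/dP_0)>t_n)\to0$ and $e^{t_n}E_0\|\hat f-f_0\|^2=o(\Delta^2)$, then $E_1\|\hat f-f_1\|^2\ge\Delta^2(1+o(1))$.*

**Proof.** For $S=\{\|\hat f-f_0\|>\eta\Delta\}$, Markov's inequality gives $P_1(S)\le e^{t_n}P_0(S)+o(1)\to0$. Outside $S$ we have $\|\hat f-f_1\|\ge(1-\eta)\Delta$, and $\eta>0$ is arbitrary. ∎

In model (1.1), take $f_0=0$ and a uniformly bounded $f_1=g$. Under $P_1$ the log-likelihood ratio has mean $\mathcal K=(n/2)\int g^2h\sigma^{-2}$ and variance at most $C\mathcal K$. In model (1.5) the same holds with $\mathcal K=\|T(f_1-f_0)\|^2/2$. Hence, if $\mathcal K\le(a+o(1))\ln n$, we may take $t_n=a'\ln n$ for any $a'>a$.

**Proof of Theorem 2.1.** Fix $\eta\in(0,1)$ and a function $G$ that attains the constant in (1.3) up to the factor $1-\eta$. By changing its height and width we obtain $g=g_n$ with
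$$\|\nabla^mg\|_p=(1-\eta)L,\qquad \|g\|_1^2=2(1-\eta)^2(1-\gamma)(D-D_*)n^{-1}\ln n .$$
The height and the width tend to zero. Thus, for large $n$, $g$ is a function on the torus, $g\in\mathcal F(m,L)$ and $\|g\|^2\ge(1-\eta)^4\Psi_n$.

We hide $g$ by thinning the optimal design. Put
$$h_n=c_n\min\Big\{h^*,\ \frac{\sigma^2\|g\|_1}{(D-D_*)|g|}\Big\}.$$
The normalizing constant satisfies $c_n\ge1$, and $c_n\to1$ because the support of $g$ shrinks. We have
$$\sigma^2/h_n\le\sigma^2/h^*+(D-D_*)|g|/\|g\|_1,$$
so $h_n\in\mathcal H(D)$. Moreover,
$$\mathcal K\le\frac{c_n\,n\|g\|_1^2}{2(D-D_*)}=c_n(1-\eta)^2(1-\gamma)\ln n .$$
By (2.1), Lemma 2.1 applies with $t_n=(1-\eta)(1-\gamma)\ln n$. Letting $\eta\to0$ proves the first claim.

For the second, repeat the construction with $\|g\|_1^2=1/n$. Then $\mathcal K$ is bounded and $\|g\|^2\ge cn^{-\gamma}$, so Le Cam's two-point bound applies. ∎

**Proof of Theorem 2.2.** (i) For a given $D$, define $N$ and $w(\nu)=(1-|\nu|^m/N^m)_+$ by the first relation below. Integration in polar coordinates gives the second:
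$$L^2N^{-2m}=\frac{D}{(2\pi)^dn}\int w(1-w)\,d\nu,\qquad \Pi_n(D)=\frac{D}{(2\pi)^dn}\int w\,d\nu.\tag{2.2}$$

As in Efromovich and Pinsker (1996), we use a fixed partition into equal cubes $I$. Put $\lambda_I^2=|I|/\int_Ih\sigma^{-2}$ and $D'=\sum_I|I|\lambda_I^2$, and let $N$ correspond to $D'$. Let $0\le\chi_I\le1$ be smooth, supported inside $I$, and equal to one on all but a fraction $\eta$ of $I$.

Let $e$ run over the elements $(2/|I|)^{1/2}\cos(\nu\cdot x)$ and $(2/|I|)^{1/2}\sin(\nu\cdot x)$ of the trigonometric basis of $I$ with $\eta N\le|\nu|<N$. Consider the prior
$$f=\sum_I\sum_e\tau_e\zeta_e\chi_Ie,\qquad \tau_e^2=(1-\eta)n^{-1}\lambda_I^2(N^m|\nu|^{-m}-1).$$
The $\zeta_e$ are i.i.d. with a smooth compactly supported density, mean zero, variance one and Fisher information at most $1+\eta$.

All frequencies tend to infinity, so Leibniz's rule gives $|f|_m^2\le(1+o(1))\sum|\nu|^{2m}\tau_e^2\zeta_e^2$. By (2.2) this sum has mean $(1-\eta)L^2+o(1)$. Its terms are independent and of size $O(N^{-d})$. Hence $f\in\mathcal F(m,L)$ with probability tending to one. Also, $\|f\|^2\le Cn^{-\gamma}$ always, and we may project the estimator onto this ball. The maximal risk is therefore at least the Bayes risk minus $o(n^{-\gamma})$.

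The van Trees inequality (Gill and Levit (1995)), applied in the coordinate $\tau_e\zeta_e$, gives
$$E\Big(\int_I(\hat f-f)e\Big)^2\ge\frac{(1-2\eta)^2}{n\int_Ie^2h\sigma^{-2}+(1+\eta)\tau_e^{-2}} .$$
For a sine and cosine of the same frequency, the integrals in the denominator average to $\lambda_I^{-2}$. By convexity the two bounds average to at least $(1-C\eta)n^{-1}\lambda_I^2w(\nu)$. Bessel's inequality and (2.2) now bound the Bayes risk below by $(1-C\eta+o(1))\Pi_n(D')$.

As the partition is refined, $\liminf D'\ge D_h$ by Lebesgue's differentiation theorem and Fatou's lemma. This proves (i).

(ii) Choose cubes of side $b_i\to0$ and mass $\epsilon_ib_i^{2d}\ln(1/b_i)$, where $\epsilon_i\to0$. Choose $K_i\to\infty$ with $K_i\epsilon_i\to0$ and $K_i\le\ln(1/b_i)$, and put $n=\lceil K_ib_i^{-2m-d}\rceil$. The $i$th cube supports a function $g\in\mathcal F(m,L)$ with
$$g^2\le Cb_i^{2m-d},\qquad \|g\|^2\ge cb_i^{2m}\ge c(K_i/n)^{\gamma(m)}.$$
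Then $\mathcal K\le CK_i\epsilon_i\ln(1/b_i)=o(\ln n)$. Apply Lemma 2.1 with $t_n=\frac12(\gamma(m')-\gamma(m))\ln n$. ∎

**Proof of Theorem 2.3.** Rescaling shows that $r_j(L)$ has the order of $r_j(1)$; see (3.1) below. It suffices to consider those $n$ for which $\Omega_j(L,K)\ge r_j(L)$. Multiply a nearly extremal pair for $\Omega_j(L,K)$ by $1-\eta$. Then $\mathcal K\le(1-\eta)^2(\gamma_k-\gamma_j)\ln n$, and Lemma 2.1 applies with $t_n=(1-\eta)(\gamma_k-\gamma_j)\ln n$. Let $\eta\to0$. ∎

## 3. Sharp Adaptive Estimation for an Arbitrary Design Operator

We use the randomization device of Nemirovski (2000). If $a_1+\dots+a_l=1$, then by adding auxiliary Gaussian noise we can turn $Y$ into independent observations $Tf+a_i^{-1/2}\xi_i$. We call $a_i$ the *share* of the $i$th copy.

A copy of share $a$, multiplied by $\sqrt a$, is an observation (1.5) of $\sqrt af$. Since our classes are balls, any error bound for share one holds for share $a$ after multiplication by $a^{-1/2}$. Rescaling also gives the first three of the following relations for $\kappa\ge1$, and the two-point bound gives the last:
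$$r_j(\kappa L)\le\kappa r_j(L),\quad \omega_j(\kappa\delta)\le\kappa\omega_j(\delta),\quad \Omega_j(\kappa L,K)\le\kappa\Omega_j(L,K),\quad \omega_j(1)\le Cr_j(1).\tag{3.1}$$

Fix $0<\eta<1/4$ and $q\ge1$. The first ingredient is an estimator whose loss rarely exceeds the minimax value.

**Lemma 3.1.** *There is $C=C(\eta,q)$ with the following property. For every $j$ and $x\ge1$ there is an estimator $\tilde f$ such that, for all $L\in[1/q,q]$ and $f\in F_j(L)$,*
$$P_f(\|\tilde f-f\|>R)\le e^{-x},\qquad E_f\|\tilde f-f\|^2\le R^2,\qquad R=(1+\eta)r_j(L)+C\omega_j(\sqrt x).$$

Choose $q'$ so that $F_j(q)\subset F_i(q')$ whenever $i\le j$. By assumption C we can choose $K$ so that, for each $i<k$, every point of $F_{i+1}(q')$ is within $|\cdot|_i$-distance $\eta/q$ of $F_k(K)$. Let $\Lambda\subset[1/q,q]$ be a finite set that meets $[L,(1+\eta)L]$ for every $L\in[1/q,q]$. Let $x_0$ be a large constant, specified in the proof. The adaptive estimator is built in three steps.

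*Step 1: pilots.* Split $Y$ into copies of shares $\eta$ and $1-\eta$. Apply Lemma 3.1 to the first copy, with $q'$ in place of $q$ and $x=(\gamma_k+1)\ln n$. Replace each result by a nearly closest point $u_j$ of $F_j(q')$. For $f\in F_j(q')$ this gives
$$P_f(\|u_j-f\|>\rho_j)\le n^{-\gamma_k-1},\qquad \rho_j=C_1\big[r_j(1)+\omega_j(\sqrt{\ln n})\big].\tag{3.2}$$

*Step 2: alarms.* Level $i<k$ raises an alarm if $\|u_{i+1}-u_i\|>\rho_i+\rho_{i+1}$, or if the following test rejects for some $L\in\Lambda$.

Let $R$ be the bound in Lemma 3.1 for $(i,L,x_0)$, and write $\Omega=\Omega_i(L,K)$. Split the second copy into copies $Y',Y''$ of shares
$$a_1=(1-\eta)\frac R{R+\Omega},\qquad a_2=(1-\eta)\frac\Omega{R+\Omega}.$$
Compute the estimator $\tilde f$ of Lemma 3.1, for $(i,x_0)$, from $Y'$. Let $e$ be a unit vector in the direction of $\tilde f-u_{i+1}$. With $\kappa=(1+2\eta)a_2^{-1/2}$, define the convex sets
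$$H_0=\{g:|g|_i\le\eta/q,\ \|g\|\le\rho_{i+1}\},\qquad H_1=\{g:|u_{i+1}+g|_i\le L,\ \langle g,e\rangle>\kappa\Omega+\rho_{i+1}\}.$$
If $H_1$ is empty, the test accepts.

Otherwise take $g_1\in H_1$, $g_0\in H_0$, and $f_0\in F_k(K)$ with $|f_0-u_{i+1}|_i\le\eta/q$. Then $f_0+g_1-g_0\in F_i(\kappa L)$ and $\|g_1-g_0\|>\kappa\Omega$. Dividing by $\kappa$ and using the definition of $\Omega$, we get $\|T(g_1-g_0)\|>\kappa\delta_i$. Hence there is a unit vector $w$ with
$$\inf_{H_1}\langle w,Tg\rangle\ge\sup_{H_0}\langle w,Tg\rangle+\kappa\delta_i .$$
The test rejects if
$$\langle w,Y''-Tu_{i+1}\rangle>\sup_{H_0}\langle w,Tg\rangle+(1+\eta)a_2^{-1/2}\delta_i .$$
Conditionally on the pilots and on $e$, the normal tail bound gives
$$\begin{aligned}P(\text{reject})&\le n^{-(1+2\eta)(\gamma_k-\gamma_i)}&&\text{if } f-u_{i+1}\in H_0,\\ P(\text{accept})&\le n^{-\eta^2(\gamma_k-\gamma_i)}&&\text{if } f-u_{i+1}\in H_1.\end{aligned}\tag{3.3}$$

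*Step 3: selection.* Let $v_j$ be the estimator of Lemma 3.1 for $(j,x_0)$, computed from $Y$ and projected onto the $\mathcal W_0$-ball with center $u_j$ and radius $\rho_j$. Let $\hat\jmath$ be the first level with an alarm, and $\hat\jmath=k$ if there is none. Set
$$\hat f=v_{\hat\jmath}.\tag{3.4}$$

**Theorem 3.1.** *Let* C *hold. There are positive constants $c,C,K,n_0$, depending only on $\eta,q,\gamma_1,\dots,\gamma_k$ and the spaces, with the following property. If $n\ge n_0$ and $r_j^2(1)\le n^{-\gamma_j+c}$ for all $j$, then for all $j$ and $L\in[1/q,q]$,*
$$\sup_{f\in F_j(L)}E_f^{1/2}\|\hat f-f\|^2\le(1+10\eta)\big[r_j(L)+\Omega_j(L,K)\big]+C\omega_j(1)+n^{-\gamma_j/2-c}.\tag{3.5}$$

For fixed $L$, $K$ and $j<k$, the modulus $\Omega_j(L,K)$ has the order of $\omega_j(\sqrt{\ln n})$. Letting $\eta\to0$ and $q\to\infty$ slowly, and using (3.1), we obtain the following.

**Corollary 3.1.** *Let* C *hold and $r_j^2(1)=n^{-\gamma_j+o(1)}$ for all $j$.*

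(i) *If $\omega_j(\sqrt{\ln n})=o(r_j(1))$ for all $j$, then one estimator has maximal risk $r_j^2(L)(1+o(1))$ over every ball $F_j(L)$.*

(ii) *Suppose $r_j(1)=o(\omega_j(\sqrt{\ln n}))$ for all $j<k$, and let $K_n\to\infty$ arbitrarily slowly. Then one estimator has maximal risk at most $\Omega_j^2(L,K_n)(1+o(1))$ over every $F_j(L)$ with $j<k$, and at most $n^{-\gamma_k+o(1)}$ over every $F_k(L)$.*

**Remark 3.1.** Part (ii) is sharp. By Theorem 2.3, any estimator with the stated rate on all balls of $\mathcal W_k$ obeys the reverse inequality for some $K_n\to\infty$. When $r_j$ and $\Omega_j$ have the same order, Theorems 2.3 and 3.1 determine the order of the adaptive risk but not its constant.

**Remark 3.2.** The estimator calls minimax estimators as subroutines. It shows what is attainable, and we make no claim about its computational cost.

**Proof of Lemma 3.1.** We first make a list that contains a good estimate, and then select from it. Let $\epsilon$ be a small multiple of $\eta$. Split $Y$ into $Y_1,Y_2$ of shares $1-\epsilon$ and $\epsilon$.

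Fix $L$, and take an estimator for share $(1-\epsilon)^2$ whose root risk over $F_j(L)$ is at most $r'=(1+\epsilon)r_j(L)/(1-\epsilon)$. By Markov's inequality, the set $S$ of standardized noise vectors for which its error is at most $(1+\epsilon)r'$ has probability at least $1-(1+\epsilon)^{-2}$.

Add fresh noise to $Y_1$ to lower its share to $(1-\epsilon)^2$. The standardized noises $\xi'$ of the result and $\xi_1$ of $Y_1$ have correlation $\varrho=\sqrt{1-\epsilon}$. The reverse hypercontractive inequality of Borell (1982) gives, in every dimension and for all Borel sets $U,S$,
$$P(\xi_1\in U,\ \xi'\in S)\ge\big[P(\xi_1\in U)\,P(\xi'\in S)\big]^{1/(1-\varrho)} .$$
Take $U=\{y:P(\xi'\in S\mid\xi_1=y)\le e^{-C'x}\}$. The left side is at most $e^{-C'x}$, so $P(\xi_1\in U)\le e^{-x}/3$ if $C'=C'(\epsilon)$ is large.

Now repeat the addition of noise independently $\lceil3xe^{C'x}\rceil$ times, and evaluate the estimator each time. With probability at least $1-2e^{-x}/3$, some value is within $(1+\epsilon)r'$ of $f$. Pool these lists over a geometric grid of radii with ratio $1+\epsilon$. The pooled list has at most $e^{Cx}$ members. For $f\in F_j(L)$, its distance from $f$ is at most $(1+\eta)r_j(L)$, both in root mean square and with probability at least $1-2e^{-x}/3$.

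For the selection we estimate linear functionals as in Donoho (1994), along the directions joining the candidates as in Goldenshluger (2009). Write $\omega=\omega_j(\sqrt x)$. For a unit vector $e\in\mathcal W_0$,
$$|\langle g,e\rangle|\le\omega\max\{|g|_j,\ \|Tg\|/\sqrt x\}.$$
The Hahn–Banach theorem, applied on the graph of $T$, gives a vector $w_e$ with
$$\|w_e\|\le\omega/\sqrt x,\qquad |\langle g,e\rangle-\langle w_e,Tg\rangle|\le\omega|g|_j .$$
Let $e$ run over the normalized differences of list members, and put $Z=\max_e|\langle w_e,Y_2\rangle-\langle f,e\rangle|$. The copy $Y_2$ is independent of the list. Hence $Z\le C\omega$, both in root mean square and with probability at least $1-e^{-x}/3$.

Let $f^*$ minimize $\max_e|\langle w_e,Y_2\rangle-\langle f^*,e\rangle|$, so that $|\langle f^*-f,e\rangle|\le2Z$ for all $e$. Let $\tilde f$ be the list member nearest to $f^*$. For any member $b$,
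$$\|\tilde f-f\|^2-\|b-f\|^2\le2\langle\tilde f-b,f^*-f\rangle\le4Z\big(\|\tilde f-f\|+\|b-f\|\big).$$
Thus $\|\tilde f-f\|\le\|b-f\|+4Z$, and both claims follow. ∎

**Proof of Theorem 3.1.** By (3.1) we may assume $L\in\Lambda$, at the cost of a factor $1+\eta$. Fix $f\in F_j(L)$, and call a quantity *negligible* if it is $O(n^{-\gamma_j/2-2c})$. By (3.1), $\rho_i^2\le n^{-\gamma_i+2c}$ for large $n$. Hence, for small $c$, the numbers $\rho_i$ with $i>j$ are negligible.

Let $\mathcal G$ be the event that $\|u_i-f\|\le\rho_i$ for all $i\le j$. The loss is bounded, so by (3.2) the complement of $\mathcal G$ contributes negligibly to the root risk. We work on $\mathcal G$. There $\|v_i-f\|\le2\rho_i$ for $i\le j$, and the projection in Step 3 does not increase the error of $v_j$.

First consider an alarm at a level $i<j$. The condition on the pilots cannot trigger it. The function $g=f-u_{i+1}$ satisfies $|g|_{i+1}\le2q'$ and $\|g\|\le\rho_{i+1}$. By compactness of the embedding, for every $\epsilon>0$ there is $C_\epsilon$ with $|g|_i\le\epsilon|g|_{i+1}+C_\epsilon\|g\|$. Thus $g\in H_0$ for large $n$. By (3.3), the event $\hat\jmath=i$ contributes to the risk at most
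$$C\rho_i^2\,n^{-(1+2\eta)(\gamma_k-\gamma_i)}\le Cn^{-\gamma_k-4c},$$
if $c$ is small. The square root of this is negligible. For $j=k$, the mean square bound in Lemma 3.1 now completes the proof.

Let $j<k$ and $\hat\jmath\ge j$, and put $g=f-u_{j+1}$. If $\hat\jmath>j$, the absence of earlier alarms shows that $\|\hat f-u_{j+1}\|$ is negligible and that $\|g\|\le2\rho_j+\rho_{j+1}$. So in all cases
$$\|\hat f-f\|\le2\rho_j+\text{negligible}.\tag{3.6}$$

We improve (3.6) outside an event of small probability. Let $R,\Omega,a_1,a_2,\kappa,e$ refer to the test for $(j,L)$. Outside an event of probability $2e^{-x_0}$ we have $\|v_j-f\|\le R$, and the estimate that defines $e$ has error at most $Ra_1^{-1/2}$. The second bound implies
$$\langle g,e\rangle\ge(\|g\|^2-R^2/a_1)^{1/2}\quad\text{whenever }\|g\|^2>R^2/a_1 .$$
Consequently $g\in H_1$ if $\|g\|^2>R^2/a_1+(\kappa\Omega+\rho_{j+1})^2$. By (3.3), outside a further event of probability at most $e^{-x_0}$ for large $n$, the relation $\hat\jmath>j$ therefore implies
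$$\|g\|\le(1+2\eta)\Big(\frac{R^2}{a_1}+\frac{\Omega^2}{a_2}\Big)^{1/2}+\rho_{j+1}=\frac{1+2\eta}{\sqrt{1-\eta}}(R+\Omega)+\rho_{j+1}.$$
Up to a negligible term, the right side bounds $\|\hat f-f\|$ both for $\hat\jmath>j$ and for $\hat\jmath=j$.

On the exceptional events we use (3.6). We have $\rho_j\le C_2[r_j(L)+\Omega]$, where $C_2$ does not depend on $x_0$. Choose $x_0$ so that $2C_2(3e^{-x_0})^{1/2}\le\eta$. Since $R\le(1+\eta)r_j(L)+C\sqrt{x_0}\,\omega_j(1)$, adding the contributions gives (3.5). ∎

## 4. Sharp Adaptive Estimation with Unknown Nuisance Functions

We return to model (1.1). Partition the torus into dyadic cubes $J$, called bins, whose side $b_0$ satisfies $b_0^d\asymp n^{-1/2}\ln^5n$. Let $M\ge5$ be an integer.

From the first $n'=\lceil n/\ln n\rceil$ observations compute $\hat\sigma_J^2$, the mean squared residual of a least squares polynomial fit of degree less than $M$ in $J$. Let $n_J$ be the number of remaining predictors in $J$, and let $Z_J$ be the mean of their responses. For a function $g$, let $\bar g_J$ be the mean of its values at these predictors.

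Write $Z$, $\bar g$ and $\lambda^2$ for the step functions with values $Z_J$, $\bar g_J$ and $n|J|\hat\sigma_J^2/n_J$. Define
$$Tg=\big(\sqrt{n_J}\,\bar g_J/\hat\sigma_J\big)_J,\qquad\text{so that}\quad\|Tg\|^2=n\int\bar g^2/\lambda^2.\tag{4.1}$$

Let $\hat f_n$ be the estimator (3.4) applied to the vector $(\sqrt{n_J}Z_J/\hat\sigma_J)_J$. We use $\mathcal W_0=L_2$, the spaces $W_p^m$ with $d/\min(p,2)<m\le M$, the exponents $\gamma(m)$, and $q=1/\eta=M$. We index these spaces by $m$. If some $\hat\sigma_J$ or $n_J$ is zero or undefined, or if $\int\lambda^2>\ln n$, put $\hat f_n=0$.

Finally, let $M=M_n\to\infty$ so slowly that:

- the hypotheses of Theorem 3.1 hold whenever $\int\lambda^2\le\ln n$, which is possible by (4.4) below;
- the constants in (3.5) satisfy $C\le\ln\ln n$ and $n^{-c}\le1/\ln n$;
- $M^d\le\ln n$ and $\|\hat f_n\|\le\ln n$;
- $|f_0|_m\le\ln n$ for all $f_0\in\mathcal F(M,K)$ and $m\le M$.

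These requirements involve only $p$ and $d$. Thus $\hat f_n$ does not use $m$, $L$, $\sigma$, $h$ or $D$.

**Theorem 4.1.** *Let* A *and* B *hold and $D>D_*$. For every admissible $m$ and $L$ the following statements hold.*

(i) *If $p\le2$, then $\hat f_n$ satisfies* (2.1) *and*
$$\sup_{h\in\mathcal H(D)}\ \sup_{f\in\mathcal F(m,L)}E_{f,h}\|\hat f_n-f\|^2=\Psi_n(1+o(1)).$$

(ii) *If $p>2$, the same maximal risk is $O(n^{-2m/(2m+d)})$.*

(iii) *Let $p=2$ and fix $h$. The maximal MISE over $\mathcal F(m,L)$ is $O(n^{-2m/(2m+d)})$ if $\Gamma(h)>0$, and it equals $\Pi_n(D_h)(1+o(1))$ if $\Gamma(h)=\infty$.*

**Remark 4.1.** For $d=m=1$ and $p=2$ the sharp Nash constant is $\mathcal N^6=27/(16\pi^2)$ (Sz.-Nagy (1941), Carlen and Loss (1993)). Then
$$\Psi_n=\Big(\frac{3L^2}{4\pi^2}\Big)^{1/3}\Big(\frac{(D-D_*)\ln n}{n}\Big)^{2/3}.$$
This is exactly the formula of Efromovich and Pinsker with $D$ replaced by $(D-D_*)\ln n$.

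**Remark 4.2.** We have $D_h-D_*=D_*\int(h^*-h)^2/h$. The price of adaptation is thus set by the largest allowed $\chi^2$-divergence between the optimal design and the actual one.

**Proof of Theorem 4.1.** In part (iii), take any $D>D_h$. Condition on all predictors and on the first $n'$ responses. We show that the assertions below hold outside events of probability $o(n^{-2})$, uniformly over $\mathcal F(m,L)\times\mathcal H(D)$.

First, the likelihood ratio of the true conditional law of $(\sqrt{n_J}Z_J/\hat\sigma_J)_J$ to the law (1.5) satisfies
$$\text{likelihood ratio}\le1+o(1).\tag{4.2}$$
Second, with $E=\{\lambda^2>\ln n\}$,
$$\int\lambda^2\le D_h+o(1),\qquad\int_E\lambda^2\le D-D_*+o(1).\tag{4.3}$$
Third, the minimax risks for the operator (4.1) satisfy
$$r_m^2(L)\le C\Big(L^2+\int\lambda^2\Big)n^{-\gamma},\qquad r_m^2(L)\le\Pi_n(D_h)(1+o(1))\ \text{ if }p=2.\tag{4.4}$$
The first bound in (4.4) is deterministic. Its constant, and the sample size from which it holds, depend only on $m,p,d$.

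Finally, let $g=f_1-f_0$, where $|f_1|_m\le L$ and $|f_0|_{m+1}\le\ln n$. Suppose $\|Tg\|^2\le x$, where $1\le x\le2(1-\gamma)\ln n$. Then
$$\|g\|^2\le\Psi_n(1+o(1))\quad\text{if }p\le2,\tag{4.5}$$
$$\|g\|^2\le n^{-\gamma-c}\quad\text{if }p>2,\tag{4.6}$$
$$\|g\|^2\le C\big(x/(\Gamma'n\ln n)\big)^{\gamma}\quad\text{if }p=2,\ h\text{ is fixed and }0<\Gamma'<\Gamma(h).\tag{4.7}$$
These hold for large $n$, and $C$ in (4.7) does not depend on $\Gamma'$.

Grant these assertions. The loss is $O(\ln^2n)$, so the exceptional events may be ignored. By (4.2), the bound (3.5) holds for $\hat f_n$ up to a factor $1+o(1)$.

In (i), the terms $r_m(L)$ and $\omega_m(1)\ln\ln n$ are $o(\Psi_n^{1/2})$ by (3.1) and (4.4), and (4.5) bounds $\Omega_m$. This gives the upper bound for every $m$, and hence (2.1). Theorem 2.1 then gives equality.

Part (ii) follows from (4.4) and (4.6).

In (iii), (4.7) gives $\omega_m(1)\ln\ln n=o(n^{-\gamma/2})$ and $\Omega_m^2\le C(\Gamma'n)^{-\gamma}$, which proves the rate. If $\Gamma(h)=\infty$, let $\Gamma'\to\infty$ and use (4.4) and Theorem 2.2(i).

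It remains to prove (4.2)–(4.7).

**Proof of (4.2) and (4.3).** The Cauchy–Schwarz inequality gives $|J|^2/h(J)\le\int_Jh^{-1}$. Hence
$$\sum_J\frac1{n'h(J)}\le C\ln^{-9}n .$$
Put $\sigma_J^2=E\{\sigma^2(X)\mid X\in J\}$ and $p_0=\min(p,2)$. We use the standard polynomial approximation bound: on a cube $I$ of side $\beta$ there is a polynomial $\pi$ of degree less than $m$ with
$$\sup_I|g-\pi|\le C\beta^{m-d/p_0}\|\nabla^mg\|_{L_{p_0}(I)}.\tag{4.8}$$
Since $p_0\le2$, the resulting errors $e_J$ for $f$ on the bins satisfy $\sum_Je_J^2\le Cb_0^{2s-d}\le n^{-c}$.

By Bernstein's inequality, the following hold in all bins with probability $1-o(n^{-2})$. The counts in both subsamples are within relative error $\theta_J=C\ln n/\sqrt{n'h(J)}$ of their means. The average of $\sigma^2(X_i)\xi_i^2$ in the first subsample, and of $\sigma^2(X_i)$ in the second, are within $\theta_J$ of $\sigma_J^2$. The projection of the errors onto the at most $\ln n$ fitted polynomials has norm at most $C\ln n$. By the triangle inequality,
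$$|\hat\sigma_J-\sigma_J|\le C(e_J+\theta_J).$$

Thus the variables $\sqrt{n_J}Z_J/\hat\sigma_J$ are conditionally independent and normal, with means $(Tf)_J$ and variances $1+\epsilon_J$, where $\sum\epsilon_J^2\le C\ln^{-7}n$. Under the true law the log-likelihood ratio equals
$$\tfrac12\sum_J\big[\epsilon_J\zeta_J^2-\ln(1+\epsilon_J)\big],$$
with independent standard normal $\zeta_J$. By Bernstein's inequality it is at most $C\ln^2n\,(\sum\epsilon_J^2)^{1/2}=o(1)$ with probability $1-o(n^{-2})$. This proves (4.2).

On $J$ we have $\lambda^2=(1+o(1))\sigma_J^2|J|/h(J)$, uniformly in $J$. Uniform continuity of $\sigma$ gives the first part of (4.3). It follows that $|E|\to0$. Since $\sum h(J)\le1$, the Cauchy–Schwarz inequality gives
$$\int_{E^c}\lambda^2\ge(1+o(1))\Big(\sum_{J\subset E^c}\sigma_J|J|\Big)^2=D_*+o(1).$$
Subtraction gives the second part.

**Proof of (4.4).** Let $I$ be a dyadic cube of side $\beta\ge C_0b_0$, with $C_0$ large. Let $P$ be the orthogonal projection of $L_2(I)$ onto the polynomials of degree less than $m$. For such polynomials,
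$$\sup_I|\bar\pi-\pi|\le C(b_0/\beta)\sup_I|\pi|.\tag{4.9}$$
So the map $B\pi=P\bar\pi$ differs from the identity by $O(b_0/\beta)$. Put $S=B^{-1}P$ on each cube. Then $S\bar\pi=\pi$, and (4.8) gives
$$\|S\bar f-f\|^2\le C\beta^{2s}L^2.$$

In model (1.5), the variance of $\int Zv$ is at most $n^{-1}\int|v|^2\lambda^2$. The integrated variance of $SZ$ is therefore at most $C\beta^{-d}n^{-1}\int\lambda^2$. The choice $\beta\asymp n^{-1/(2s+d)}$ is allowed because $s>d/2$, and it proves the first bound.

For $p=2$ take $\beta\asymp n^{-1/(2m+d)}/\ln n$, so that the squared bias of $SZ$ is $o(n^{-\gamma})$. Multiply its Fourier coefficients by Pinsker's weights $w(\nu)$ from (2.2), with $D=D_h$. For $|\nu|\le N$ the function $e^{i\nu\cdot x}$ is constant up to $o(1)$ on each cube. The corresponding coefficient of $SZ$ is thus $\int Zv$ with $|v|\le1+o(1)$, and by (4.3) its variance is at most $(D_h+o(1))/n$. The risk is at most
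$$(1+o(1))\Big[L^2N^{-2m}+\frac{D_h}{(2\pi)^dn}\int w^2\,d\nu\Big]=(1+o(1))\Pi_n(D_h).$$

**Proof of (4.5).** Define $a$ and $b$ by
$$a^2=2(1-\gamma)(D-D_*)n^{-1}\ln n,\qquad b^{s+d/2}=a .$$
Then $b^{2s}=a^{2\gamma}=b^{-d}a^2$, and $b_0/b\le n^{-c}$. Write $\bar g=V+W$, where $V=\bar g\,1_E$. By (4.1), (4.3) and the Cauchy–Schwarz inequality,
$$\|V\|_1\le a(1+o(1)),\qquad\|W\|^2\le2n^{-1}\ln^2n\le n^{-c}b^{2s}.\tag{4.10}$$

From (4.8), (4.9) and the equivalence of norms on polynomials we get, for dyadic cubes of side $\beta\ge C_0b_0$,
$$\sup_I|g|\le C\big[\beta^{-d}\|\bar g\|_{L_1(I)}+\beta^{s-d/2}\|\nabla^mg\|_{L_{p_0}(I)}\big].\tag{4.11}$$
Hence, for any union $U$ of such cubes,
$$\int_Ug^2\le C\Big[\beta^{-d}a\max_{I\subset U}\|V\|_{L_1(I)}+\|W\|^2+\beta^{2s}\|\nabla^mg\|^2_{L_{p_0}(U)}\Big].\tag{4.12}$$
Relations (4.10)–(4.12) hold for all $p$. Now let $p\le2$.

We first bound $|g|_m$. Taking $\beta\asymp b$ in (4.12) gives $\|g\|\le Cb^s\ln n$. Let $\varphi$ be a smooth probability kernel with bandwidth $\tau=\ln^{-2}n$. Then
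$$|f_0|_m\le|\varphi*f_1|_m+|\varphi*g|_m+|f_0-\varphi*f_0|_m\le L+C\tau^{-m}\|g\|+C\tau\ln n .$$
So for large $n$,
$$|g|_m\le2L+1.\tag{4.13}$$

Consider any sequence of admissible designs and functions $g$. Fix $\epsilon\in(0,1)$ and take $\beta\asymp\epsilon b$. Call a cube *heavy* if $\|V\|_{L_1(I)}>\epsilon^{d+1}a$. There are at most $2\epsilon^{-d-1}$ heavy cubes. By (4.12) and (4.13), the other cubes contribute at most $C\epsilon b^{2s}$ to $\|g\|^2$ for large $n$.

After passing to a subsequence, the heavy cubes form finitely many clusters of diameter $O(b)$. Their centers $z_i$ have mutual distances of larger order than $b$. Consider the rescaled functions
$$y\mapsto b^{d/p-m}g(z_i+by).$$
By (4.10), (4.11) and (4.13) they are bounded in $W^m_p$ on every ball. Since $m>d/p$, along a further subsequence they converge locally uniformly to functions $G_i$ on $\mathbb R^d$.

The rescaled step functions $\bar g$ have the same limits, because $b_0/b\to0$. The rescaled $W$ tends to zero in $L_2$. The clusters separate, so (4.10) yields
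$$\sum_i\|G_i\|_1\le1 .$$

By the Sobolev embedding, $\nabla^mf_0$ has norm $O(\ln n)$ in some $L_{p'}$ with $p'>p$. Its $L_p$-norm on a set of volume $O(b^d)$ therefore tends to zero. Lower semicontinuity now gives $\|\nabla^mG_i\|_p\le L$, where for $p=1$ this is the total variation of a measure.

Inequality (1.3) extends to the $G_i$ by mollification and truncation. Since $2\gamma>1$, along the subsequence
$$\limsup b^{-2s}\|g\|^2\le C\epsilon+\sum_i\|G_i\|^2\le C\epsilon+\mathcal N^2L^{2-2\gamma}\sum_i\|G_i\|_1^{2\gamma}\le C\epsilon+\mathcal N^2L^{2-2\gamma}.$$
The argument applies to every subsequence and every $\epsilon$. As $\Psi_n=\mathcal N^2L^{2-2\gamma}b^{2s}$, this proves (4.5).

**Proof of (4.6).** Here $s=m$ and $p_0=2$. Let $U$ be the union of the cubes of side $\beta\asymp bn^{\epsilon}$ on which $\|V\|_{L_1(I)}>an^{-2d\epsilon}$. Then $|U|\le Cn^{3d\epsilon}b^d$, and Hölder's inequality gives
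$$\|\nabla^mg\|^2_{L_2(U)}\le C|U|^{1-2/p}\ln^2n .$$
Apply (4.12) to $U$ with this $\beta$, and to its complement with $\beta\asymp bn^{-\epsilon}$. We obtain
$$\|g\|^2\le C\|W\|^2+Cb^{2m}\big[n^{-d\epsilon}+(n^{2m\epsilon}|U|^{1-2/p}+n^{-2m\epsilon})\ln^2n\big].$$
For small $\epsilon$ the bracket is $O(n^{-c})$. Since $b^{2m}=n^{-\gamma+o(1)}$, this proves (4.6).

**Proof of (4.7).** Take dyadic cubes $I$ of side $\beta$, where $\beta^{2m+d}\asymp x/(\Gamma'n\ln n)$. For large $n$,
$$\sum_{J\subset I}n_J/\hat\sigma_J^2\ge cnh(I)\ge c\,\Gamma'n\beta^{2d}\ln n .$$
On each $I$, let $\tilde g$ equal the value $\bar g_J$, $J\subset I$, of least modulus. By (4.1),
$$\|\tilde g\|^2\le Cx/(\Gamma'n\beta^d\ln n)\le C\beta^{2m}.$$
The proof of (4.11) uses only that each bin value is an average of values of $g$ on that bin. We may therefore apply it with the cubes $I$ as bins and $\tilde g$ in place of $\bar g$, on cubes of side $C_0\beta$. Summing and using (4.13) gives
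$$\|g\|^2\le C\big(\|\tilde g\|^2+\beta^{2m}|g|_m^2\big)\le C\beta^{2m},$$
which is (4.7). This completes the proof of Theorem 4.1. ∎

## References

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Statist.* **18**, 1-41.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* **180**, 225-234.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* **33**, 2311-2343.

Carlen, E. A. and Loss, M. (1993). Sharp constant in Nash's inequality. *Internat. Math. Res. Notices* **1993**, 213-215.

Cavalier, L., Golubev, Y., Lepski, O. and Tsybakov, A. (2004). Block thresholding and sharp adaptive estimation in severely ill-posed inverse problems. *Theory Probab. Appl.* **48**, 426-446.

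Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238-270.

Efromovich, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *Ann. Statist.* **41**, 1542-1568.

Efromovich, S. and Pinsker, M. S. (1984). An adaptive algorithm of nonparametric filtering. *Automat. Remote Control* **45**, 58-65.

Efromovich, S. and Pinsker, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6**, 925-942.

Gaïffas, S. (2005). On pointwise adaptive curve estimation with a degenerate random design. arXiv:math/0503715.

Galtchouk, L. and Pergamenshchikov, S. (2009). Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression. *J. Korean Statist. Soc.* **38**, 305-322.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli* **1**, 59-79.

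Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* **37**, 542-568.

Juditsky, A. and Nemirovski, A. (2022). Aggregating estimates by convex optimization. *Math. Statist. Learn.* **5**, 55-116.

Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29**, 1567-1600.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

Ma, C., Pathak, R. and Wainwright, M. J. (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.* **51**, 738-761.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*, Lecture Notes in Math. **1738**. Springer, Berlin.

Nirenberg, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* **13**, 115-162.

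Pinsker, M. S. (1980). Optimal filtration of functions from $L_2$ in Gaussian noise. *Problems Inform. Transmission* **16**, 52-68.

Sz.-Nagy, B. (1941). Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math. (Szeged)* **10**, 64-74.
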